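# Early stopping for kernel boosting with rough losses: Optimal rates for the last iterate and a sharp regularity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early-stopped kernel boosting is known to attain the rate set by the localized Gaussian width, provided that the iterates are averaged and the loss has a Lipschitz derivative. We show that neither proviso is needed. Suppose that the population loss is smooth and convex, and grows quadratically around its minimizer. Then the last iterate, computed with a constant step size, attains this rate with no logarithmic factor whenever the derivative of the loss satisfies a $p$-variation condition with $p<2$. The loss may be non-convex, and its derivative may jump. This proves a conjecture of Wei, Yang and Wainwright, and gives minimax rates for quantile boosting without moment assumptions. The exponent $2$ is sharp. At $p=2$ the rate holds up to logarithms. For every $p>2$, there are problems on which constrained empirical risk minimization attains the rate, while boosting misses it by a power of the sample size at every stopping time.

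## 1 Introduction

A gradient method that is run to convergence over a rich function class ends up fitting the noise. One remedy is to add a penalty or a constraint. A cheaper one is to halt the method early, so that the number of steps acts as the regularization parameter.

For the least-squares loss, optimal rates for early stopping go back to Bühlmann and Yu [3]. Their connection with localized complexities is due to Raskutti et al. [14]; see [19] for an extension to mirror descent. Wei, Yang and Wainwright [21] extended the connection to kernel boosting with more general losses. They bounded the error of the *averaged* iterate by the critical radius of the localized Gaussian width. Their analysis requires a strongly convex and smooth population loss, and a Lipschitz derivative for the loss itself. They conjectured that averaging is unnecessary.

Other work treats the last iterate, or non-smooth losses, under different restrictions. When the empirical loss is convex and smooth, a standard descent inequality controls the last iterate. This has been used for logistic regression [22] and generalized linear models [13]. For convex smooth losses, Stankewitz et al. [18] bound the excess risk of the last iterate by $(\log T)/\sqrt n$. Lin et al. [11] allow non-smooth convex losses, but use decaying steps and reach at most two thirds of the optimal exponent. Lei et al. [10] obtain fast rates for convex losses with a different algorithm, multi-pass stochastic gradient descent. In linear models, Shen et al. [17] found that noise smooths the absolute loss enough to permit constant steps near the truth; see also [5]. Their guarantees rely on Gaussian covariates and on sparsity or low rank.

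Constrained estimators need no regularity from the derivative of the loss: a Lipschitz loss and curvature of the population risk suffice [2]. How much more does early stopping need?

This paper answers that question on the scale of $p$-variation. For $p<2$, we prove the optimal bound for the last iterate, with a constant step size and for every bounded kernel. This range contains all the losses of [21], all convex Lipschitz losses whose expectation is smooth, and many non-convex losses. We also replace strong convexity of the population loss by convexity and quadratic growth. For $p>2$, we show that the result is false, however the iterates are stopped or averaged.

The main new tool is a dimension-free, localized bound on the fluctuations of a discontinuous gradient field. Earlier uniform bounds for non-smooth gradients involve margin conditions or the dimension [7, 15]. Our bound improves along directions of small Hilbert norm. This gain removes the logarithm that the last iterate of a subgradient method incurs in the worst case [8].

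Section 2 sets up the problem, and Section 3 states the main results. Section 4 works out rates for particular kernels and losses. Section 5 contains the proofs, with the probabilistic lemmas deferred to Appendix A.

## 2 Background and problem formulation

We observe independent real responses $Y_1,\dots,Y_n$ at fixed covariates $x_1,\dots,x_n$. Random design is treated in Section 3.2.2. The symbols $c,c_0,c_1,\dots$ denote positive universal constants, and $c$ may change from line to line.

### 2.1 Losses and scores

Given a loss $\phi(y,\theta)$, the empirical and population losses are

$$
\mathcal L_n(f)=\frac1n\sum_{i=1}^n\big[\phi(Y_i,f(x_i))-\phi(Y_i,0)\big],\qquad \mathcal L(f)=\frac1n\sum_{i=1}^n\ell_i(f(x_i)),
$$

where $\ell_i(\theta)=\mathbb E[\phi(Y_i,\theta)-\phi(Y_i,0)]$. Subtracting $\phi(Y_i,0)$ accommodates heavy tails.

The algorithm uses a Borel *score* $\psi(y,\theta)$, which plays the role of $\partial\phi/\partial\theta$. We assume that each $\ell_i$ is finite and differentiable, with $\ell_i'(\theta)=\mathbb E\,\psi(Y_i,\theta)$. If $\phi$ is convex and $\ell_i$ is differentiable, every Borel choice of subgradient satisfies this identity.

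### 2.2 Reproducing kernel Hilbert spaces

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $\mathbb K$ with $\sup_x\mathbb K(x,x)\le1$. We write $\langle\cdot,\cdot\rangle$ for its inner product, $k_i=\mathbb K(\cdot,x_i)$, and $\|f\|_n^2=\frac1n\sum_i f(x_i)^2$. Since $f(x_i)=\langle f,k_i\rangle$,

$$
\|f\|_n\le\max_i|f(x_i)|\le\|f\|_{\mathcal H}.
$$

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of the matrix $[\mathbb K(x_i,x_j)/n]$, with $\mu_1>0$. Define the localized sets and the effective dimension by

$$
\mathcal E(r,b)=\{h\in\mathcal H:\|h\|_n\le r,\ \|h\|_{\mathcal H}\le b\},\qquad d(\delta)=\sum_{j=1}^n\frac{\mu_j}{\mu_j+\delta^2}.
$$

With i.i.d. standard Gaussian variables $w_i$, the *localized Gaussian width* is

$$
\mathcal G_n(\delta)=\mathbb E\sup_{h\in\mathcal E(\delta,1)}\frac1n\sum_{i=1}^nw_ih(x_i).
$$

It satisfies the following standard estimate (compare [12]), which we verify in Appendix A.1:

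$$
\tfrac12\sqrt{d(\delta)/n}\ \le\ \mathcal G_n(\delta)/\delta\ \le\ \sqrt{2d(\delta)/n}. \tag{1}
$$

### 2.3 Boosting in kernel spaces

We study the same updates as [21]. For a constant step size $\alpha>0$,

$$
f^0=0,\qquad f^{t+1}=f^t-\frac\alpha n\sum_{i=1}^n\psi\big(Y_i,f^t(x_i)\big)\,k_i. \tag{2}
$$

Our main interest is the last iterate $f^T$. The averaged iterate is $\bar f^T=\frac1T\sum_{t=1}^Tf^t$.

## 3 Main results

### 3.1 Assumptions

Fix a target $f^*\in\mathcal H$ and a positive radius $R\ge\|f^*\|_{\mathcal H}$. Put

$$
\mathbb B=\{f:\|f-f^*\|_{\mathcal H}\le2R\},\qquad \theta_i^*=f^*(x_i),\qquad I_i=[\theta_i^*-2R,\ \theta_i^*+2R].
$$

Write $\nabla\mathcal L(f)=\frac1n\sum_i\ell_i'(f(x_i))k_i$, and define the centered score $\xi_i(\theta)=\psi(Y_i,\theta)-\ell_i'(\theta)$.

**(A) Population loss.** There are $m,M>0$ such that for all $f,g\in\mathbb B$,

$$
0\le\mathcal L(f)-\mathcal L(g)-\langle\nabla\mathcal L(g),f-g\rangle\le\frac M2\|f-g\|_{\mathcal H}^2,\qquad \mathcal L(f)-\mathcal L(f^*)\ge\frac m2\|f-f^*\|_n^2 .
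$$

**(B) Noise at the target.** There is $\sigma>0$ such that $\mathbb Ee^{t\xi_i(\theta_i^*)}\le e^{\sigma^2t^2/2}$ for all $i$ and all $t\in\mathbb R$.

**(C$_p$) Bounded $p$-variation in mean.** Here $p\ge1$. There are $B\ge0$ and nondecreasing random functions $\Omega_i(\theta)$, jointly Borel in $(Y_i,\theta)$, such that for all $\theta,\theta'\in I_i$,

$$
|\xi_i(\theta)-\xi_i(\theta')|\le B\min\{1,|\Omega_i(\theta)-\Omega_i(\theta')|\}^{1/p},\qquad \mathbb E|\Omega_i(\theta)-\Omega_i(\theta')|\le\frac{|\theta-\theta'|}{4R}.
$$

Since $B$ can be increased, we assume that either $B=0$ or $B\ge mR$.

A function has finite $p$-variation exactly when it is $1/p$-Hölder with respect to some bounded monotone clock. Condition (C$_p$) asks that this clock be Lipschitz *on average*. The condition becomes weaker as $p$ grows. It holds in the following cases.

- **Least-squares, logistic and other canonical losses.** The function $\xi_i$ is constant, so $B=0$.

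- **Hölder scores.** Suppose that $|\psi(y,\theta)-\psi(y,\theta')|\le H|\theta-\theta'|^{1/p}$ on $I_i$. Take $\Omega_i(\theta)=\theta/(4R)$ and $B=2H(4R)^{1/p}$. With $p=1$, this covers the exponential loss of AdaBoost.

- **Convex losses.** Suppose that on $I_i$ the score is nondecreasing, $|\psi|\le b_0$, and $\ell_i'$ is $M$-Lipschitz. An increment of $\xi_i$ is then the difference of two numbers in $[0,2b_0]$. Hence (C$_1$) holds with $B=\max\{2b_0,8MR\}$ and $\Omega_i=(\psi(Y_i,\cdot)+\ell_i')/B$.

- **Location scores.** Suppose that $\psi(y,\theta)=\psi_0(\theta-y)$ and that $Y_i$ has a density bounded by $M_0$. Let $V(s)$ be the supremum of $\sum_j|\psi_0(s_{j+1})-\psi_0(s_j)|^p$ over increasing sequences in $(-\infty,s]$, and assume $V\le v_0$. Then $|\psi_0(s)-\psi_0(s')|^p\le|V(s)-V(s')|$, and $\theta\mapsto\mathbb EV(\theta-Y_i)$ is $M_0v_0$-Lipschitz. We may take $B^p=2^pv_0\max\{1,4RM_0\}$ and $\Omega_i(\theta)=2^{p-1}B^{-p}[V(\theta-Y_i)+\mathbb EV(\theta-Y_i)]$.

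The hypotheses of [21, Theorem 1] imply (A), (B) and (C$_1$), with $R$ equal to their radius $C_{\mathcal H}$. Their Lipschitz hypothesis is printed for $\phi$, but their proof applies it to $\partial\phi/\partial\theta$, and we read it that way. Theorem 2 below shows that a Lipschitz condition on $\phi$ alone would not suffice.

### 3.2 Upper bound in terms of localized Gaussian width

For a scale $\delta>0$, let

$$
\kappa(\delta)=\max_i\sup_{h\in\mathcal E(\delta,1)}|h(x_i)|\le1 .
$$

If $p<2$, set $\nu=(2-p)/16$. If $p=2$, set $\nu=1/(16J)$, where $J=\lceil c_1\log(2+B/(mR\delta^2))\rceil$. An *effective noise level* is any number

$$
\bar\sigma\ \ge\ \sigma+\kappa(\delta)^{2\nu}\,\frac{B^2}{\nu^4mR}. \tag{3}
$$

One may always replace $\kappa(\delta)$ by $1$. The *critical inequality* is

$$
\frac{\mathcal G_n(\delta)}{\delta}\ \le\ c_0\,\frac{mR\,\delta}{\bar\sigma}. \tag{4}
$$

For a fixed $\bar\sigma$, its smallest positive solution $\delta_n$ is the critical radius of [21], up to the normalization of the noise level.

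#### 3.2.1 Excess risk and empirical error

**Theorem 1.** *There are universal constants $c_0,c_1>0$ with the following property. Assume (A), (B) and (C$_p$) for some $p\in[1,2]$, and let $\delta,\bar\sigma$ satisfy (3) and (4). Then with probability at least $1-3\exp(-4c_0^2nm^2R^2\delta^2/\bar\sigma^2)$, simultaneously for all $\alpha\in(0,1/M]$ and all integers $1\le T\le1/(\alpha m\delta^2)$, we have $f^T\in\mathbb B$ and*

$$
\mathcal L(f^T)-\mathcal L(f^*)\le\frac{6R^2}{\alpha T},\qquad \|f^T-f^*\|_n^2\le\frac{12R^2}{\alpha mT}. \tag{5}
$$

*The same bounds hold for $\bar f^T$. In particular, if $T=\lfloor1/(\alpha m\delta^2)\rfloor\ge1$, then*

$$
\|f^T-f^*\|_n^2\le24R^2\delta^2 .
$$

The proof is in Section 5.1. Up to the critical time, the last iterate converges at the $1/T$ rate of gradient descent on the population loss. This holds even though the empirical loss may be non-convex and may increase along the path.

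With the problem parameters held fixed, the case $p=1$ recovers the rate of [21, Theorem 1] and proves the conjectured extension to $f^T$. No logarithm appears for $p<2$. At $p=2$, the roughness term in (3) carries the fourth power of a logarithm.

For least-squares and logistic losses we can take $\bar\sigma=\sigma$. For other Lipschitz scores, the crude bound $\kappa\le1$ gives a noise level with one more factor of $M/m$ than in [21]. For many kernels, however, the roughness term vanishes as $\delta\to0$.

For example, take $\mathbb K(x,x')=\frac12(1+\min\{x,x'\})$ and $x_i=i/n$. Summing the increments of $h^2$ and applying Cauchy–Schwarz gives $h(x_i)^2\le\|h\|_n^2+2\|h\|_n\|h'\|_{L^2}$. Thus $\kappa(\delta)^2\le\delta^2+2\delta$, and for $p<2$ the right side of (3) tends to $\sigma$.

#### 3.2.2 Consequences for random design

Now let the pairs $(X_i,Y_i)$ be i.i.d. Suppose that the kernel has a Mercer expansion in $L^2(\mathbb P_X)$ with eigenvalues $\bar\mu_j$, and write $\|\cdot\|_2$ for the norm of that space.

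**Corollary 1.** *Suppose that (A), (B) and (C$_p$), with $p<2$, hold conditionally on almost every design, with the same $f^*$ and the same constants. Let $\bar\sigma=\sigma+mR+B^2/(\nu^4mR)$, and let $\delta$ satisfy*

$$
\Big(\frac1n\sum_j\min\{\bar\mu_j,\delta^2\}\Big)^{1/2}\le\frac{c_0mR\delta^2}{3\bar\sigma}.
$$

*Then with probability at least $1-c_2\exp(-c_3nm^2R^2\delta^2/\bar\sigma^2)$, for all $\alpha$ and $T$ as in Theorem 1,*

$$
\|f^T-f^*\|_2^2\le\frac{28R^2}{\alpha mT}.
$$

### 3.3 Sharpness of the regularity condition

Every kernel bounded by one has $\mathcal G_n(\delta)\le n^{-1/2}$. With the parameters fixed and $p<2$, Theorem 1 therefore gives squared error $O(n^{-1/2})$, uniformly over kernels. Even this consequence fails for $p>2$. Since the conditions (C$_p$) are nested, it suffices to consider $p\le3$.

**Theorem 2.** *For every $p\in(2,3]$, there is a loss with a $1/p$-Hölder derivative that has the following property. For all large $n$, there are a kernel, a design and a response distribution satisfying (A), (B) and (C$_p$) with $m=M=R=\sigma=1$ and $B=256$, such that:*

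*(a) With probability at least $1-2e^{-c\sqrt n}$, for every sequence of step sizes in $(0,1]$, every convex combination $\hat f$ of the boosting iterates satisfies*

$$
\|\hat f-f^*\|_n^2\ge c\,n^{-2/(p+2)}.
$$

*(b) Any minimizer $\tilde f$ of $\mathcal L_n$ over the unit ball of $\mathcal H$ satisfies $\mathbb E\|\tilde f-f^*\|_n^2\le16\,n^{-1/2}$.*

Since $2/(p+2)<1/2$, the parallel between early stopping and explicit regularization ends at $p=2$. The same exponent separates Donsker from non-Donsker classes of bounded $p$-variation on the line [6]. The mechanism here is different: the iterates become trapped through their own dependence on the noise.

## 4 Consequences for various kernels and losses

### 4.1 Rates as a function of eigenvalue decay

In this section, $C$ and $C'$ may depend on the problem parameters, the step size and the decay constants, but not on $n$.

**Corollary 2.** *Assume (A), (B) and (C$_p$) with $p<2$, and fix $\alpha\le1/M$. For all large $n$, the following hold.*

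*(a) If $\mu_j\lesssim j^{-2\beta}$ with $\beta>1/2$, then at a deterministic time $T\asymp n^{2\beta/(2\beta+1)}$,*

$$
\|f^T-f^*\|_n^2\le Cn^{-2\beta/(2\beta+1)}
$$

*with probability at least $1-3\exp(-C'n^{1/(2\beta+1)})$.*

*(b) If $\mu_j\lesssim\exp(-aj^\gamma)$ with $a,\gamma>0$, then at a deterministic time $T\asymp n/\log^{1/\gamma}n$,*

$$
\|f^T-f^*\|_n^2\le C\,\frac{\log^{1/\gamma}n}{n}
$$

*with probability at least $1-3\exp(-C'\log^{1/\gamma}n)$.*

To see this, split the sum defining $d(\delta)$ where the eigenvalue bound crosses $\delta^2$. This gives $d(\delta)\lesssim\delta^{-1/\beta}$ in case (a) and $d(\delta)\lesssim\log^{1/\gamma}(1/\delta)$ in case (b). By (1), inequality (4) holds when $\delta^2$ is a large multiple of the stated rate, and Theorem 1 applies.

### 4.2 Quantile boosting and LogitBoost

Condition (A) requires curvature only near the target. Suppose that each $\ell_i'$ is nondecreasing and $M$-Lipschitz, vanishes at $\theta_i^*$, and has slope at least $m_0$ within distance $r_0$ of $\theta_i^*$. Then $|\ell_i'(\theta_i^*+s)|\ge m_0\min\{|s|,r_0\}$, so (A) holds with

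$$
m=m_0\min\{1,r_0/(2R)\}. \tag{6}
$$

For quantile regression at level $q\in(0,1)$, the score is $\psi(y,\theta)=\mathbf 1\{y\le\theta\}-q$.

**Corollary 3.** *Let $Y_i=f^*(x_i)+e_i$, where the $e_i$ are independent and $\mathbb P(e_i\le0)=q$. Suppose that their densities are at most $M$ everywhere and at least $m_0>0$ on $[-r_0,r_0]$. Then Theorem 1 and Corollary 2 apply to quantile boosting, with $p=1$, $\sigma=1/2$, $B=\max\{2,8MR\}$ and $m$ as in (6).*

Indeed, $\ell_i'(\theta_i^*+s)=\mathbb P(e_i\le s)-q$, which gives (A). Hoeffding's lemma gives (B), and the convex example of Section 3.1 gives (C$_1$).

No moments are required, so Cauchy noise is allowed. In case (a) of Corollary 2, the rate also holds in expectation, because $\|f^T\|_{\mathcal H}\le\alpha T$ on the exceptional event. When $\mu_j\asymp j^{-2\beta}$, no estimator has a better rate over the Hilbert ball, even under Gaussian noise [23].

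For the first-order Sobolev kernel, we obtain error $n^{-2/3}$ after order $n^{2/3}$ steps, in fixed or random design. The bound of [11], which does not use smoothness of the population loss, is at best $n^{-4/9}$ and requires at least order $n^{8/9}$ steps.

For a well-specified logistic model, we have $\ell_i''(\theta)\ge e^{-|\theta|}/4$. Thus (6) gives

$$
m=\tfrac14e^{-\|f^*\|_\infty-1}\min\{1,1/(2R)\}.
$$

The resulting guarantee for LogitBoost is polynomial in the Hilbert radius $R$ when $\|f^*\|_\infty$ is bounded. The strong convexity constant used in [21] is exponentially small in $R$.

## 5 Proof of main results

### 5.1 Proof of Theorem 1

Set

$$
\tau=2c_0mR\delta/\bar\sigma,\qquad D=n\tau^2,\qquad \eta=\nu/10 .
$$

By (1) and (4), $d(\delta)\le D$. The claimed probability is $1-3e^{-D}$, so we may assume that $D\ge1$.

The update direction at $f$ equals $\nabla\mathcal L(f)+W+N(f)$, where

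$$
W=\frac1n\sum_i\xi_i(\theta_i^*)k_i,\qquad N(f)=\frac1n\sum_i\big[\xi_i(f(x_i))-\xi_i(\theta_i^*)\big]k_i .
$$

The following two lemmas control these terms. They are proved in Appendix A.

**Lemma 1.** *With probability at least $1-e^{-D}$, for all $f\in\mathbb B$,*

$$
|\langle W,f-f^*\rangle|\le\frac m4\big(R^2\delta^2+\|f-f^*\|_n^2\big).
$$

**Lemma 2.** *With probability at least $1-2e^{-D}$, for all $f\in\mathbb B$ and all $h$ with $\|h\|_{\mathcal H}\le4R$,*

$$
|\langle N(f),h\rangle|\le\frac{\eta m}{8}\Big(\frac{\|h\|_{\mathcal H}}{4R}\Big)^{\nu}\big(R^2\delta^2+\|f-f^*\|_n^2+\|h\|_n^2\big).
$$

We work on the intersection of these two events. The rest of the proof is deterministic.

Because $W$ does not depend on $f$, we can absorb it into the objective. Define

$$
F(f)=\mathcal L(f)-\mathcal L(f^*)+\langle W,f-f^*\rangle+\tfrac m2R^2\delta^2 .
$$

This function is convex and $M$-smooth on $\mathbb B$. By (A) and Lemma 1, it lies between $\frac12$ and $\frac32$ times $\mathcal L(f)-\mathcal L(f^*)+\frac m2R^2\delta^2$. In particular, on $\mathbb B$,

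$$
F(f)\ge\tfrac12\big(\mathcal L(f)-\mathcal L(f^*)\big),\qquad F(f)\ge\tfrac m4\big(R^2\delta^2+\|f-f^*\|_n^2\big). \tag{7}
$$

Fix $\alpha$ and $T$ as in the theorem. Since $f^*$ is an interior minimizer of $\mathcal L$ on $\mathbb B$, we have $\nabla\mathcal L(f^*)=0$, and so $\mathcal L(0)-\mathcal L(f^*)\le MR^2/2$. Together with $\alpha mT\delta^2\le1$, this gives

$$
\alpha F(0)\le\tfrac32R^2,\qquad \alpha TF(f^*)\le\tfrac12R^2. \tag{8}
$$

**A one-step inequality.** As in [18, 21], we regard (2) as an inexact gradient method. Let $f,g\in\mathbb B$ and $a\in[0,\alpha]$, and suppose that $f'=f-a(\nabla F(f)+N(f))$ lies in $\mathbb B$. Convexity and smoothness give

$$
F(f')-F(g)\le\langle\nabla F(f),f'-g\rangle+\tfrac M2\|f'-f\|_{\mathcal H}^2 .
$$

Multiply by $2a$, and use $aM\le1$ together with the identity

$$
2\langle f-f',f'-g\rangle=\|f-g\|_{\mathcal H}^2-\|f'-g\|_{\mathcal H}^2-\|f'-f\|_{\mathcal H}^2 .
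$$

The remaining term is $-2a\langle N(f),f'-g\rangle$. We bound it by Lemma 2 and (7), using $\|f'-g\|_n^2\le2\|f'-f^*\|_n^2+2\|g-f^*\|_n^2$. The result is

$$
\begin{aligned}
2a\big(F(f')-F(g)\big)\le{}&\|f-g\|_{\mathcal H}^2-\|f'-g\|_{\mathcal H}^2\\
&+2a\eta\Big(\frac{\|f'-g\|_{\mathcal H}}{4R}\Big)^\nu\big(F(f)+F(f')+F(g)\big).
\end{aligned}\tag{9}
$$

The factor raised to the power $\nu$ is at most one. From now on, write $F_t=F(f^t)$.

**The iterates stay in $\mathbb B$.** Suppose that $f^0,\dots,f^{t-1}\in\mathbb B$ for some $t\le T$. Let $f'$ be obtained from $f^{t-1}$ by a step of size $a\in[0,\alpha]$, and suppose that $f'\in\mathbb B$. Sum (9) with $g=f^*$ over these $t$ steps. By (8),

$$
\begin{aligned}
\|f'-f^*\|_{\mathcal H}^2+2(1-2\eta)\Big(\alpha\sum_{s=1}^{t-1}F_s+aF(f')\Big)
&\le R^2+2(1+\eta)\alpha TF(f^*)+2\eta\alpha F_0\\
&\le(2+4\eta)R^2 .
\end{aligned}\tag{10}
$$

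Since $F\ge0$, this forces $\|f'-f^*\|_{\mathcal H}<2R$. If $f^t$ were outside $\mathbb B$, then by continuity some $a$ would place $f'$ on the boundary of $\mathbb B$, a contradiction. By induction, $f^0,\dots,f^T\in\mathbb B$.

Taking $t=T$ and $a=\alpha$ in (10) now yields

$$
\frac1T\sum_{t=1}^TF_t\le\frac{1+2\eta}{1-2\eta}\cdot\frac{R^2}{\alpha T}\le\frac{3R^2}{2\alpha T}. \tag{11}
$$

Convexity of $F$ and (7) give the claims for $\bar f^T$.

**From the average to the last iterate.** We use the suffix averages of Shamir and Zhang [16],

$$
S_k=\frac1{k+1}\sum_{t=T-k}^TF_t,\qquad 0\le k\le T-1 .
$$

We claim that if $k\ge1$ and $S_k\le3R^2/(\alpha T)$, then

$$
S_{k-1}\le\Big(1+\frac{3\eta}{k}\Big(\frac kT\Big)^{\nu/2}\Big)S_k. \tag{12}
$$

Put $s=T-k$, so that $S_{k-1}=S_k+(S_k-F_s)/k$. If $F_s\ge S_k$, the claim is immediate. Assume therefore that $F_s<S_k$.

For $s<t\le T$, sum (9) with $g=f^s$ over the steps from $s$ to $t$, bounding the power by one. Dropping the nonnegative terms $2\alpha(1-2\eta)F_j$, $s<j\le t$, from the left side gives

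$$
\|f^t-f^s\|_{\mathcal H}^2\le2\alpha k(1+2\eta)F_s\le16R^2\,k/T .
$$

Throughout this window, the power in (9) is thus at most $(k/T)^{\nu/2}$. Summing (9) again, from $s$ to $T$, gives

$$
(k+1)(S_k-F_s)\le\eta\Big(\frac kT\Big)^{\nu/2}\sum_{t=s}^{T-1}(F_t+F_{t+1}+F_s)\le3\eta\Big(\frac kT\Big)^{\nu/2}(k+1)S_k .
$$

This proves (12).

Since $\sum_{k=1}^Tk^{-1}(k/T)^{\nu/2}\le2/\nu$, the product of all the factors in (12) is at most $e^{6\eta/\nu}=e^{0.6}<2$. Starting from (11), downward induction on $k$ shows that $S_k\le3R^2/(\alpha T)$ for every $k$. In particular, $F_T=S_0\le3R^2/(\alpha T)$, and (7) gives (5). ∎

### 5.2 Proof of Corollary 1

Let $D'=c_0^2nm^2R^2\delta^2/(9\bar\sigma^2)$. We may assume that $D'\ge1$. Since $\bar\sigma\ge mR$, we also have $n\delta^2\ge D'$. By hypothesis, $\sum_j\min\{\bar\mu_j/\delta^2,1\}\le D'$.

Let $k$ be the number of eigenvalues $\bar\mu_j>\delta^2$. Let $\Pi$ be the projection in $\mathcal H$ onto the orthogonal complement of the corresponding eigenfunctions. By the variational characterization of eigenvalue sums,

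$$
\sum_{j>k}\mu_j\le\frac1n\sum_{i=1}^n\|\Pi\,\mathbb K(\cdot,X_i)\|_{\mathcal H}^2 .
$$

The summands on the right are independent, lie in $[0,1]$, and have mean $\sum_{j>k}\bar\mu_j$. By Chernoff's bound, their average is at most twice this mean plus $D'/n$, with probability at least $1-e^{-D'}$. On that event,

$$
d(\delta)\le k+\delta^{-2}\sum_{j>k}\mu_j\le3D'.
$$

By (1), inequality (4) holds, so Theorem 1 applies conditionally on the design.

We now use the following norm comparison [20, Theorem 14.1 and Corollary 14.5]. If $\big(\frac2n\sum_j\min\{\bar\mu_j,\delta^2\}\big)^{1/2}\le\delta^2$, then with probability at least $1-ce^{-n\delta^2/c}$,

$$
\|h\|_2^2\le2\|h\|_n^2+\delta^2\qquad\text{for all }\|h\|_{\mathcal H}\le1 .
$$

Its hypothesis follows from ours. Apply it to $h=(f^T-f^*)/(2R)$, and use (5) and $\delta^2\le1/(\alpha mT)$. ∎

### 5.3 Proof of Theorem 2

**The loss.** Define a nondecreasing staircase $G:\mathbb R\to[0,\frac12]$ by

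$$
G(\theta)=16\sum_{k\ge6}2^{-k}\min\big\{1,\ 2^{kp}(\theta-2^{-k})_+\big\}.
$$

Over an interval of length $s$, the $k$th summand changes by at most $2^{-k}\min\{1,2^{kp}s\}$. The summands with $2^{-k}\le s^{1/p}$ contribute at most $2s^{1/p}$ in total, and so do the others. Thus $G$ is $1/p$-Hölder with constant $64$. Let

$$
\phi(y,\theta)=\tfrac12(y-\theta)^2+\operatorname{sign}(y)\int_0^\theta G(s)\,ds,\qquad \psi(y,\theta)=\theta-y+\operatorname{sign}(y)G(\theta).
$$

**The problem.** Let $z=2^{-k}$ be the largest power of two with $nz^{p+2}\le1/2000$. Then $z\ge cn^{-1/(p+2)}$ and $nz^2\ge c\sqrt n$. Take $n$ so large that $k\ge6$ and $nz^2\ge1$. On $n$ distinct design points, set

$$
\mathbb K(x,x')=4z^2+\tfrac12\mathbf 1\{x=x'\},\qquad f^*\equiv2z,\qquad Y_i=2z+e_i,
$$

where the $e_i$ are independent uniform signs.

The kernel $\mathbb K(x,x')-f^*(x)f^*(x')$ is positive semidefinite, so $\|f^*\|_{\mathcal H}\le1$. Since $\operatorname{sign}(Y_i)=e_i$,

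$$
\mathcal L(f)-\mathcal L(f^*)=\tfrac12\|f-f^*\|_n^2,\qquad \xi_i(\theta)=e_i(G(\theta)-1).
$$

All three assumptions therefore hold with the stated constants.

**Part (a).** Let $\bar e=\frac1n\sum_ie_i$. We work on the event $|\bar e|\le z$, which has probability at least $1-2e^{-nz^2/2}$. On this event, the fractions $\pi_\pm=(1\pm\bar e)/2$ of positive and negative signs are at least $1/4$.

By symmetry, $f^t(x_i)$ takes one value $U_t$ where $e_i=1$, and one value $V_t$ where $e_i=-1$. The corresponding scores are

$$
\psi_+=U_t-2z-1+G(U_t),\qquad \psi_-=V_t-2z+1-G(V_t).
$$

With $\bar\psi=\pi_+\psi_++\pi_-\psi_-$ and step sizes $\alpha_t$, the updates read

$$
U_{t+1}=U_t-\alpha_t\Big(4z^2\bar\psi+\frac{\psi_+}{2n}\Big),\qquad V_{t+1}=V_t-\alpha_t\Big(4z^2\bar\psi+\frac{\psi_-}{2n}\Big).
$$

We show that the step of $G$ at $z$ blocks the second group.

Put $s_t=\sum_{j<t}\alpha_j$. Since $\psi_--\psi_+\ge1-(U_t-V_t)$, induction gives

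$$
U_t-V_t\ge1-\prod_{j<t}\Big(1-\frac{\alpha_j}{2n}\Big)\ge1-e^{-s_t/(2n)}\ge0. \tag{13}
$$

Consequently,

$$
\begin{aligned}
\bar\psi&=V_t-2z+\pi_+(U_t-V_t)-\bar e\,(1-G(V_t))+\pi_+\big(G(U_t)-G(V_t)\big)\\
&\ge V_t-3z+\tfrac14\big(G(U_t)-G(V_t)\big).
\end{aligned}\tag{14}
$$

Both $\bar\psi$ and $\psi_-$ are thus at least $V_t-3z$. As $4z^2+1/(2n)\le5z^2\le1$, it follows that

$$
V_{t+1}\le(V_t)_++15\alpha_tz^3,\qquad\text{and hence}\qquad V_t\le15z^3s_t. \tag{15}
$$

We now prove by induction that $V_t\le z$ for all $t$. If $V_t\le z-15z^3$, then (15) gives $V_{t+1}\le z$.

Otherwise $z/2\le z-15z^3<V_t\le z$, and (15) forces $s_t\ge1/(30z^2)$. By (13),

$$
U_t-V_t\ge1-e^{-1/(60nz^2)}\ge\frac1{120nz^2}\ge16z^p .
$$

Since $p\le3$, we obtain $U_t\ge z+z^p$. Therefore

$$
G(U_t)-G(V_t)\ge G(z+z^p)-G(z)\ge16z .
$$

Now (14) gives $\bar\psi>0$. Also $\psi_->0$, so $V_{t+1}<V_t\le z$. This completes the induction.

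Every convex combination of the iterates is thus at most $z$ on at least a quarter of the design. Its squared error is at least $z^2/4$, which proves (a).

**Part (b).** We have $|\psi|\le4$ when $|\theta|\le1$ and $|y|\le2$. Symmetrization and the contraction inequality [20, Chapters 4–5] give

$$
\mathbb E\sup_{\|f\|_{\mathcal H}\le1}(\mathcal L-\mathcal L_n)(f)\le8/\sqrt n .
$$

By optimality of $\tilde f$,

$$
\tfrac12\|\tilde f-f^*\|_n^2\le(\mathcal L-\mathcal L_n)(\tilde f)+(\mathcal L_n-\mathcal L)(f^*).
$$

The last term has mean zero, and (b) follows. ∎

## 6 Discussion

Kernel boosting with a constant step size attains the critical rate without averaging and without a smooth or convex loss. Given a well-behaved population loss and sub-Gaussian scores at the target, it is enough that the score have bounded $p$-variation in mean for some $p<2$. No exponent above $2$ suffices.

Several questions remain. We do not know whether the logarithms at $p=2$ are necessary, and we have not optimized the universal constants or the dependence of (3) on $B/(mR)$. The kernel and target in Theorem 2 depend on $n$, so a fixed smooth kernel may tolerate rougher losses. The hinge loss is not covered, because its fixed-design population loss is not smooth. Finally, as in [21], the stopping time depends on problem parameters that would have to be estimated in practice.

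## Appendix A. Proof of technical lemmas

Projecting a function onto $\mathcal H_n=\operatorname{span}\{k_1,\dots,k_n\}$ preserves its values on the design and does not increase its norm. We may therefore work in this finite-dimensional space. We abbreviate $h_i=h(x_i)$, and use $\|\cdot\|_n$ for vectors as well as functions.

On $\mathcal H_n$, define the operators

$$
\Sigma=\frac1n\sum_ik_i\otimes k_i,\qquad Q_{r,b}=\Sigma/r^2+I/b^2 .
$$

The eigenvalues of $\Sigma$ are the nonzero $\mu_j$, and

$$
\{h:\langle h,Q_{r,b}h\rangle\le1\}\subseteq\mathcal E(r,b)\subseteq\{h:\langle h,Q_{r,b}h\rangle\le2\}. \tag{16}
$$

Moreover,

$$
\operatorname{tr}(\Sigma Q_{r,b}^{-1})=r^2d(r/b). \tag{17}
$$

### A.1 Proof of inequality (1) and Lemma 1

Let $Q=Q_{\delta,1}$ and $\Gamma_{ij}=n^{-2}\langle k_i,Q^{-1}k_j\rangle$. Then $\operatorname{tr}\Gamma=\delta^2d(\delta)/n$ and $\|\Gamma\|_{\rm op}\le\delta^2/n$.

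By (16), $\mathcal G_n(\delta)$ lies between $\mathbb E\sqrt{w^\top\Gamma w}$ and $\sqrt2$ times this quantity. After diagonalizing $\Gamma$, Jensen's inequality gives

$$
\sqrt{(2/\pi)\operatorname{tr}\Gamma}\le\mathbb E\sqrt{w^\top\Gamma w}\le\sqrt{\operatorname{tr}\Gamma}.
$$

This proves (1).

For Lemma 1, we use the following inequality of Hsu et al. [9]. If a random vector $\xi$ satisfies $\mathbb Ee^{a^\top\xi}\le e^{\sigma^2|a|^2/2}$ for all $a$, and $\Gamma\succeq0$, then with probability at least $1-e^{-x}$,

$$
\xi^\top\Gamma\xi\le\sigma^2\Big(\operatorname{tr}\Gamma+2\sqrt{x\operatorname{tr}(\Gamma^2)}+2x\|\Gamma\|_{\rm op}\Big).
$$

Taking $\xi=(\xi_i(\theta_i^*))_{i=1}^n$ and $x=D$ gives $\langle W,Q^{-1}W\rangle\le5\sigma^2\delta^2\tau^2$. Recall that $\sigma\tau\le2c_0mR\delta$. For $\|u\|_{\mathcal H}\le2R$, the Cauchy–Schwarz inequality then yields

$$
|\langle W,u\rangle|\le2\sqrt5\,c_0mR\delta\,(\|u\|_n+2R\delta)\le\frac m4\big(R^2\delta^2+\|u\|_n^2\big),
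$$

provided that $c_0\le1/45$. ∎

### A.2 Proof of Lemma 2

If $B=0$, then $N(f)=0$ and there is nothing to prove. Assume that $B\ge mR$. For $|a|\le\frac12$, set

$$
\rho_i(a)=\frac{\xi_i(\theta_i^*+4Ra)-\xi_i(\theta_i^*)}{B},\qquad \omega_i(a)=\Omega_i(\theta_i^*+4Ra).
$$

Extend both functions to $\mathbb R$ by their endpoint values. Then $\rho_i(0)=0$, $\mathbb E\rho_i(a)=0$, and

$$
|\rho_i(a)-\rho_i(a')|\le\min\{1,|\omega_i(a)-\omega_i(a')|\}^{1/p},\qquad \mathbb E|\omega_i(a)-\omega_i(a')|\le|a-a'|. \tag{18}
$$

Let $\varepsilon=\sqrt{2c_0}\,\nu^2mR/B$ and $\kappa=\kappa(\delta)$. By (3) and the definition of $\tau$,

$$
\varepsilon^2\le\nu,\qquad \kappa^{2\nu}\tau\le\varepsilon^2\delta. \tag{19}
$$

We will show that with probability at least $1-2e^{-D}$, for all $u,h$ in the unit ball of $\mathcal H$,

$$
\frac1n\sum_i\rho_i(u_i)h_i\le\frac{c\,\varepsilon}{\nu}\,\|h\|_{\mathcal H}^\nu\big(\delta^2+\|u\|_n^2+\|h\|_n^2\big), \tag{20}
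$$

where $c$ does not depend on $c_0$ or $c_1$.

This suffices. Apply (20) to $(f-f^*)/(4R)$ and $\pm h/(4R)$, and multiply by $4RB$. We obtain the inequality of Lemma 2 with leading coefficient $4c\varepsilon B/(\nu R)=4c\sqrt{2c_0}\,\nu m$. This is at most $\eta m/8$ when $c_0$ is small enough.

To prove (20), we split $\rho_i$ into layers that have small amplitude and are Lipschitz with respect to the clock $\omega_i$. We first treat a single layer.

#### A.2.1 An auxiliary lemma

**Lemma 3.** *Let $A,\Lambda>0$. Let $\zeta_i$ be a random function depending only on $Y_i$, such that $\zeta_i(0)=0$ and*

$$
|\zeta_i(a)-\zeta_i(a')|\le\min\{A,\ \Lambda|\omega_i(a)-\omega_i(a')|\}.
$$

*Write $\bar\zeta_i(a)=\mathbb E\zeta_i(a)$. Fix $r\ge\delta$ and $b,\vartheta\in(0,1]$. Let $\bar b$ be an upper bound on $\max_i|h_i|$ over $h\in\mathcal E(r,b)$, and put $v=\min\{A^2,A\Lambda\bar b\}$. Then with probability at least $1-e^{-D/\vartheta^2}$, for all $u\in\mathcal E(r,1)$ and $h\in\mathcal E(r,b)$,*

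$$
\frac1n\sum_i(\zeta_i-\bar\zeta_i)(u_i)\,h_i\le c\Big(\Lambda\vartheta r^2+\frac{v\tau^2}{\Lambda\vartheta^3}\Big).
$$

*Proof.* We use Gaussian perturbations and a change of measure, following the PAC-Bayesian approach to uniform bounds [1, 4]. Since $\zeta_i$ may jump, we also need a bracket for the error caused by the perturbation.

**Perturbations.** Let $Z,Z'$ be centered Gaussian elements of $\mathcal H_n$, independent of each other and of the data. Their covariances are $\vartheta^2Q_{r,1}^{-1}/D$ and $Q_{r,b}^{-1}/D$, respectively. Write $\mathbb E_Z$ for expectation over both. Let $s_i$ and $s_i'$ be the standard deviations of $Z(x_i)$ and $Z'(x_i)$.

By (16), (17) and $D\ge\max\{1,d(\delta)\}$,

$$
\|s\|_n\le\vartheta r,\qquad \|s'\|_n\le r,\qquad s_i'\le\bar b .
$$

For $h\in\mathcal E(r,b)$, set $\tilde h_i=(h_i^2+s_i'^2)^{1/2}$. Then $\tilde h_i\le\sqrt2\,\bar b$ and $\|\tilde h\|_n\le\sqrt2\,r$.

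Again by (16), the Kullback–Leibler divergence of the law of $(u+Z,h+Z')$ from that of $(Z,Z')$ is at most $D/\vartheta^2+D\le2D/\vartheta^2$.

**A bracket.** With $g$ a standard normal variable, define

$$
o_i(a)=\mathbb E_g\min\Big\{A,\ \Lambda\big[\omega_i(a+s_i(1+|g|))-\omega_i(a-s_i(1+|g|))\big]\Big\}.
$$

Then $0\le o_i\le A$. By (18), its mean over $Y_i$ satisfies $\bar o_i(a)\le4\Lambda s_i$.

If $|a-u_i|\le s_i$, then both $u_i$ and $u_i+s_ig$ lie within $s_i(1+|g|)$ of $a$. Monotonicity of $\omega_i$ then gives $|\zeta_i(u_i)-\mathbb E_Z\zeta_i(u_i+Z_i)|\le o_i(a)$. Since $\mathbb P(|Z_i|\le s_i)\ge\frac12$, it follows that

$$
|\zeta_i(u_i)-\mathbb E_Z\zeta_i(u_i+Z_i)|\le2\,\mathbb E_Zo_i(u_i+Z_i).
$$

The function $\bar\zeta_i$ is $\Lambda$-Lipschitz, so its perturbation error is at most $\Lambda s_i$.

For real $a,y$, define the centered variable

$$
X_i(a,y)=y\,(\zeta_i-\bar\zeta_i)(a)+2|y|\,(o_i-\bar o_i)(a).
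$$

Using $|h_i|\le\mathbb E_Z|h_i+Z_i'|\le\tilde h_i$ and the independence of $Z$ and $Z'$, we obtain

$$
(\zeta_i-\bar\zeta_i)(u_i)\,h_i\le\mathbb E_ZX_i(u_i+Z_i,h_i+Z_i')+9\Lambda s_i\tilde h_i. \tag{21}
$$

The average over $i$ of the last term is at most $13\Lambda\vartheta r^2$.

**Exponential moments.** Let $t=\Lambda\vartheta/v$ and $\Psi_i(a,y)=\log\mathbb Ee^{tX_i(a,y)}$. We claim that

$$
\frac1n\sum_i\mathbb E_Z\Psi_i(u_i+Z_i,h_i+Z_i')\le c\,t^2vr^2. \tag{22}
$$

The variable $X_i(a,y)$ is obtained by centering a variable that is bounded by $3A|y|$ and has absolute mean at most $\Lambda|y|(|a|+8s_i)$. Hence

$$
|X_i(a,y)|\le6A|y|,\qquad \mathbb EX_i(a,y)^2\le3A\Lambda y^2(|a|+8s_i).
$$

If $v=A^2$, Hoeffding's lemma gives $\Psi_i(a,y)\le\frac92t^2A^2y^2$, and (22) follows.

If $v=A\Lambda\bar b$, then $tA\le1/\bar b$. The inequality $e^x\le1+x+\frac12x^2e^{|x|}$ gives

$$
\Psi_i(a,y)\le\tfrac32t^2A\Lambda\,y^2e^{6|y|/\bar b}\,(|a|+8s_i).
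$$

The Gaussian variable $y=h_i+Z_i'$ has mean in $[-\bar b,\bar b]$ and standard deviation at most $\bar b$. By Cauchy–Schwarz,

$$
\mathbb E_Z\big[y^2e^{6|y|/\bar b}\big]\le c\,\tilde h_i^2\le c\,\bar b\,\tilde h_i .
$$

Also $\mathbb E_Z|u_i+Z_i|\le|u_i|+s_i$. The left side of (22) is therefore at most

$$
c\,t^2A\Lambda\bar b\,\|\tilde h\|_n\big(\|u\|_n+9\|s\|_n\big)\le c\,t^2vr^2 .
$$

This proves (22) in both cases.

**Change of measure.** By independence of the responses, the random variable

$$
\mathbb E_Z\exp\Big(\sum_i(tX_i-\Psi_i)(Z_i,Z_i')\Big)
$$

has mean one. By Markov's inequality, its logarithm is at most $D/\vartheta^2$ with probability at least $1-e^{-D/\vartheta^2}$.

Recall the variational inequality $\int\Phi\,dP\le\mathrm{KL}(P\|P_0)+\log\int e^\Phi\,dP_0$. On the event above, it gives, simultaneously for all $u$ and $h$,

$$
\sum_i\mathbb E_Z(tX_i-\Psi_i)(u_i+Z_i,h_i+Z_i')\le3D/\vartheta^2 .
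$$

Divide by $nt$, and combine with (21) and (22). Since $tv=\Lambda\vartheta$ and $D/n=\tau^2$, the lemma follows. ∎

#### A.2.2 Proof of (20) for $p<2$

**Layers.** Put $A_j=2^{-j}$ and $\Lambda_j=2^{j(p-1)}$. Let $\rho_i^0=0$, and for $j\ge1$ define the inf-convolution

$$
\rho_i^j(a)=\inf_{a'}\big\{\rho_i(a')+\Lambda_j|\omega_i(a)-\omega_i(a')|\big\}.
$$

These functions are universally measurable in $(Y_i,a)$, which suffices for the integrals above.

Each $\rho_i^j$ is $\Lambda_j$-Lipschitz with respect to $\omega_i$. Since $x^{1/p}\le A_j+\Lambda_jx$ for $x\ge0$, inequality (18) gives

$$
\rho_i-A_j\le\rho_i^j\le\rho_i\quad(j\ge1),\qquad |\rho_i-\rho_i^0|\le1 .
$$

Define

$$
\zeta_i^j(a)=\tfrac16\big[(\rho_i^j-\rho_i^{j-1})(a)-(\rho_i^j-\rho_i^{j-1})(0)\big].
$$

Then $\zeta_i^j$ satisfies the hypothesis of Lemma 3 with $(A,\Lambda)=(A_j,\Lambda_j)$. Because $\rho_i(0)=0$ and $\mathbb E\rho_i=0$, we have the uniformly convergent expansion

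$$
\rho_i=6\sum_{j\ge1}(\zeta_i^j-\bar\zeta_i^j). \tag{23}
$$

**Choice of parameters.** For integers $j\ge1$ and $k,l\ge0$, put $\lambda=\varepsilon2^{-\nu(j+k+l)}$. Apply Lemma 3 to the $j$th layer with

$$
r=2^k\delta,\qquad b=2^{-l},\qquad \bar b=(2^{k-l}\kappa)^{1/2},\qquad \vartheta=\lambda/\Lambda_j\le1 .
$$

This value of $\bar b$ is admissible. Indeed, $\mathcal E(r,b)\subseteq2^k\mathcal E(\delta,1)$, so every $h\in\mathcal E(r,b)$ satisfies $|h_i|\le\min\{2^{-l},2^k\kappa\}\le\bar b$.

Recall that $4-2p=32\nu$ and $8\nu\le1$. Thus

$$
\Lambda_j^2v=A_j^{4-2p}\min\{1,\bar b/A_j^p\}\le A_j^{32\nu}\big(\bar b/A_j^p\big)^{8\nu}\le2^{-16\nu j}\big(2^{k-l}\kappa\big)^{4\nu}.
$$

The geometric decay in $j$ is where we use $p<2$. By (19) and $4\nu-2\le-4\nu$,

$$
\frac{\Lambda_j^2v\tau^2}{r^2}\le\varepsilon^4\,2^{-16\nu j}\,2^{(4\nu-2)k}\,2^{-4\nu l}\le\lambda^4 .
$$

The bound of Lemma 3 is therefore

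$$
c\,r^2\Big(\lambda+\frac{\Lambda_j^2v\tau^2}{r^2\lambda^3}\Big)\le2c\lambda r^2 .
$$

**Union bound.** By (19) and $D\ge1$,

$$
\frac D{\vartheta^2}\ge\frac D\nu\,2^{2\nu(j+k+l)}\ge D+j+k+l .
$$

The failure probabilities sum to at most $e^{-D}\sum_{j\ge1,\,k,l\ge0}e^{-j-k-l}\le2e^{-D}$.

Outside this exceptional event, sum over $j$ in (23), using $\sum_{j\ge1}2^{-\nu j}\le2/\nu$. For all $k,l\ge0$, all $u\in\mathcal E(2^k\delta,1)$ and all $h\in\mathcal E(2^k\delta,2^{-l})$, we obtain

$$
\frac1n\sum_i\rho_i(u_i)h_i\le\frac{c\,\varepsilon}\nu\,2^{-\nu l}\,4^k\delta^2 .
$$

Given $u$ and $h\ne0$ in the unit ball, take the smallest $k\ge0$ with $2^k\delta\ge\max\{\|u\|_n,\|h\|_n\}$. Take $l$ with $2^{-l-1}<\|h\|_{\mathcal H}\le2^{-l}$. This gives (20).

#### A.2.3 Proof of (20) for $p=2$

Construct the same layers, and put $p'=2-1/J$, so that $\nu=(2-p')/16$. For $j\le J$, we have $2^j\le2\cdot2^{j(p'-1)}$. The function $\zeta_i^j$ is $(2^j/3)$-Lipschitz with respect to $\omega_i$. It therefore satisfies the hypothesis of Lemma 3 with $A=2^{-j}$ and $\Lambda=2^{j(p'-1)}$.

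The preceding argument, with $p'$ in place of $p$, bounds the contribution of the first $J$ layers as in (20). The remaining layers in (23) sum to a function bounded by $2^{1-J}$. Their contribution is at most

$$
2^{1-J}\|h\|_{\mathcal H}\le2^{1-J}\|h\|_{\mathcal H}^\nu .
$$

Once $c_0$ is fixed, a sufficiently large universal $c_1$ in the definition of $J$ ensures that

$$
2^{1-J}\le\frac{\sqrt{2c_0}\,mR\delta^2}{16JB}=\frac{\varepsilon\delta^2}{\nu}.
$$

This proves (20), and completes the proof of Lemma 2. ∎
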